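\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{TS--Neyman Revisited:\\ An Elementary Proof of Allocation Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\toas}{\xrightarrow{\mathrm{a.s.}}}

\begin{document}
\maketitle

\begin{abstract}
Estimating a mean from costly observations on a stratified population calls for the Neyman allocation, whose weights involve unknown variances. The TS--Neyman rule of \citet{MPK2026} draws these variances from a working posterior and samples the stratum with the largest resulting variance reduction. Their main theorem states that the allocation proportions converge almost surely to the Neyman target. Its proof passes through persistent exploration, posterior concentration, a ranking lemma, and a Lyapunov drift argument based on the Robbins--Siegmund theorem. We prove the same theorem, under the same assumptions, from one short lemma and a counting argument. The lemma approximates the reciprocal of the sampled index and holds whether or not a stratum keeps being sampled. Its only probabilistic inputs are the strong law of large numbers and the fourth moment of a $\chi^2$ variable. Asymptotic optimality of the variance proxy and the central limit theorem for the estimator follow without martingale theory.
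\end{abstract}

\section{Introduction}
\label{sec:intro}

An evaluator who pays for each label must decide how to spread a budget over classes, domains, or other strata. For estimating an overall mean, the best choice makes each sample size proportional to the stratum's size times its standard deviation \citep{Neyman1934}. The standard deviations are rarely available in advance, so a practical design estimates them as it goes.

\citet{MPK2026} do this by Thompson sampling \citep{Thompson1933}. In each round their rule, TS--Neyman, draws a variance for every stratum from an inverse-$\chi^2$ posterior and converts it into a priority index. They show that the rule learns the Neyman proportions almost surely, assuming only positive and finite variances.

The analysis has to deal with a circularity. Variance draws are accurate only in well-sampled strata, and the draws decide which strata become well sampled. The original proof breaks the circle with a separate exploration argument. It then obtains concentration of the draws in conditional probability, and uses a supermartingale argument to absorb the rounds in which a draw is poor.

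We avoid these steps by looking at the \emph{reciprocal} of the index and measuring its error against the total sample size $t$. The reciprocal is linear in a $\chi^2$ variable, so it has light tails. After division by $t^2$, it is almost surely within $o(1)$ of a constant times the squared allocation proportion. This remains true for a neglected stratum, where both quantities tend to zero. From some round on, therefore, a stratum that exceeds its target by a fixed margin is never selected, and the theorem follows by counting.

\paragraph{Related work.}
The only earlier proof of the theorem that we know is that of \citet{MPK2026}. The counting step is a standard device in adaptive allocation, and we use it in the form given by \citet{EtoreJourdain2010}. Section~\ref{sec:relatedwork} attributes each ingredient.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Index approximation.} We give an almost-sure approximation of the reciprocal index that needs no lower bound on the sample counts (Lemma~\ref{lem:index}).
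\item \textbf{Theory.} We deduce allocation consistency by a deterministic argument, with no exploration lemma, Lyapunov function, or martingale. We also give short proofs of the two consequences stated in the original paper. No result of that paper is used.
\end{itemize}

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:algorithm} recalls the rule and discusses earlier work. Section~\ref{sec:theory} states the results, and Section~\ref{sec:limitations} notes their limits. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Basic Setup}
\label{sec:setup}

There are $H$ strata with known sizes $N_h>0$, and $N=\sum_h N_h$. The $i$th observation from stratum $h$ is $Y_{hi}$, with mean $\mu_h$ and variance $\sigma_h^2$. Let $\bar Y_{h,n}$ be the average of $Y_{h1},\dots,Y_{hn}$. The quantity to be estimated is $\mu=N^{-1}\sum_h N_h\mu_h$. Put
\[
w_h=N_h\sigma_h,\qquad W=\sum_{h=1}^H w_h,\qquad p_h=\frac{w_h}{W}.
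\]
For fixed sample sizes $\mathbf n=(n_1,\dots,n_H)$ and independent observations, the estimator $N^{-1}\sum_h N_h\bar Y_{h,n_h}$ has variance $V(\mathbf n)/N^2$, where
\[
V(\mathbf n)=\sum_{h=1}^H\frac{w_h^2}{n_h}.
\]
The Neyman proportions $(p_h)$ minimize this variance proxy over real allocations with a given total. One more observation in stratum $h$ lowers $V$ by $w_h^2/\{n_h(n_h+1)\}$.

In a sequential design, $n_h(t)$ denotes the number of the first $t$ observations that come from stratum $h$, and $x_h(t)=n_h(t)/t$. Each $n_h(t)$ is nondecreasing in $t$, and $\sum_h x_h(t)=1$.

\section{The Algorithm}
\label{sec:algorithm}

\subsection{Thompson sampling for the stratum variances}

The working prior for each variance is $\mathrm{Inv}\text{-}\chi^2(\nu_0,s_0^2)$, with parameters $\nu_0>0$ and $s_0^2>0$. Define
\[
B_h(n)=\nu_0s_0^2+\sum_{i=1}^n(Y_{hi}-\bar Y_{h,n})^2>0,
\qquad
\nu_h(t)=\nu_0+n_h(t)-1.
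\]
The working posterior at time $t$ is the scaled inverse-$\chi^2$ law with $\nu_h(t)$ degrees of freedom and scale $B_h(n_h(t))/\nu_h(t)$. By the definition of this law, a draw from it has the form
\begin{equation}
\wt\sigma_h^2(t)=\frac{B_h(n_h(t))}{Z_h(t)},
\qquad
Z_h(t)\mid\mathcal F_t\sim\chi^2_{\nu_h(t)},
\label{eq:draw}
\end{equation}
where $\mathcal F_t$ is the history up to the $t$th observation.

TS--Neyman begins with $m_0$ observations from each stratum. At each time $t\ge t_0:=Hm_0$ it makes the draws \eqref{eq:draw} and takes observation $t+1$ from a stratum that maximizes
\begin{equation}
\wt\Delta_h(t)=\frac{N_h^2\,\wt\sigma_h^2(t)}{n_h(t)\{n_h(t)+1\}}.
\label{eq:index}
\end{equation}
Equivalently, it chooses a stratum that \emph{minimizes} the scaled reciprocal index
\[
I_h(t)=\frac{1}{t^2\,\wt\Delta_h(t)}.
\]

\subsection{Relation to prior work}
\label{sec:relatedwork}

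\textbf{Posterior sampling for precision.} The rule above, and the statements of Theorems~\ref{thm:consistency} and~\ref{thm:efficiency} and Corollary~\ref{cor:clt}, are due to \citet[Theorems~4.2 and~4.3, Corollary~4.4]{MPK2026}. Their analysis also rests on the idea that the index ranks strata by the ratio of actual to target allocation. Earlier, \citet{Kaptein2015} proposed posterior draws of variances as a way to improve precision in two-group experiments.

\textbf{Tracking a target allocation.} To prove that proportions converge, it suffices to bound each of them from above and use the fact that they sum to one. \citet[proof of Proposition~2.2]{EtoreJourdain2010} argue in this way for a stratified design with forced sampling. Similar arguments appear in \citet{GarivierKaufmann2016} and \citet{Russo2020}. \citet{YDK2026}, following \citet{HuZhang2004}, dispense with forced sampling by noting that a plug-in estimate converges whether or not its arm is sampled infinitely often. We use the same two cases for the data-dependent factor of the index. Posterior draws need a further idea, since they are renewed in every round and keep fluctuating in a stratum that receives no data. Lemma~\ref{lem:index} supplies this step, and it is the part of the proof that we believe to be new.

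\textbf{Classical limit theory.} Summing fourth moments is Cantelli's method for the strong law. Replacing a random sample size by a deterministic one, with Kolmogorov's inequality controlling the error, is the method of \citet{Anscombe1952} and \citet{Renyi1957}. See \citet{MelfiPage2000} for estimation after adaptive allocation in general.

\section{Theoretical Properties}
\label{sec:theory}

We work under Assumption~4.1 of \citet{MPK2026}, restated here.

\begin{assumption}
\label{ass:main}
\leavevmode
\begin{enumerate}
\item The number $H\ge2$ of strata is fixed. The sequences $(Y_{hi})_{i\ge1}$ are infinite and mutually independent, and each is iid with $0<\sigma_h^2<\infty$.
\item The pilot size is $m_0\ge2$.
\item Sampling follows \eqref{eq:draw} and \eqref{eq:index}. The draws in a round are conditionally independent given $\mathcal F_t$, and ties are resolved uniformly at random.
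\end{enumerate}
\end{assumption}

The main result identifies the limiting allocation.

\begin{theorem}[Allocation consistency]
\label{thm:consistency}
Under Assumption~\ref{ass:main}, $n_h(t)/t\toas p_h$ for $h=1,\dots,H$.
\end{theorem}

The proof in Appendix~\ref{app:proofs} has two steps. The first shows that $I_h(t)=\{x_h(t)/w_h\}^2+o(1)$ almost surely. The second is deterministic. Some stratum is always at or below its target, so for large $t$ a stratum with $x_h(t)>p_h+\varepsilon$ cannot minimize $I_h(t)$. This gives $\limsup_t x_h(t)\le p_h$ for every $h$, and both sides of $\sum_h x_h(t)=\sum_h p_h$ then leave no room for any proportion to fall short. That every stratum is sampled infinitely often comes out as a consequence.

The next result compares the realized allocation $\mathbf n(t)=(n_1(t),\dots,n_H(t))$ with the best one for known variances.

\begin{theorem}[Optimality of the variance proxy]
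\label{thm:efficiency}
Let $V^\star(t)$ be the least value of $V$ over vectors of positive integers with sum $t$. Under Assumption~\ref{ass:main}, $V(\mathbf n(t))/V^\star(t)\toas1$.
\end{theorem}

For the proof, $tV^\star(t)$ is squeezed between $W^2$ and $tV(\mathbf n(t))$. The estimator itself also attains the Neyman variance.

\begin{corollary}[Consistency and CLT for the estimator]
\label{cor:clt}
Under Assumption~\ref{ass:main}, the estimator $\wh\mu_t=N^{-1}\sum_h N_h\bar Y_{h,n_h(t)}$ satisfies
\[
\wh\mu_t\toas\mu,
\qquad
\sqrt t\,(\wh\mu_t-\mu)\rightsquigarrow\mathcal N\bigl(0,\,W^2/N^2\bigr).
\]
\end{corollary}

The proof replaces $n_h(t)$ by $\lfloor p_ht\rfloor$ and applies the ordinary central limit theorem in each stratum.

\begin{remark}[What the proof uses]
\label{rem:uses}
Neither the tie-breaking rule nor the independence of the draws across strata plays a role. The variables $Z_h(t)>0$ enter only through the almost-sure estimate $Z_h(t)=n_h(t)+o(t)$. In particular, the results also hold for the deterministic rule obtained by setting $Z_h(t)=\nu_h(t)$. The prior scale enters only by ensuring that $B_h(n)>0$ for $n\ge m_0$. It may therefore be any positive function of the pilot data, and $\nu_0s_0^2=0$ is allowed when the observations have no atoms.
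\end{remark}

\section{Limitations}
\label{sec:limitations}

Like the original theorems, these results concern a fixed number of strata with infinite iid streams, and they give no rate. The time after which over-allocated strata stop being selected depends on the sample path, and we do not bound it. By Remark~\ref{rem:uses}, the argument does not distinguish posterior sampling from a regularized plug-in rule. Any advantage of randomization at small budgets would need a finer analysis.

\appendix

\section{Proofs}
\label{app:proofs}

Assumption~\ref{ass:main} is in force throughout. Sections~\ref{app:index} and~\ref{app:main} contain the whole proof of the main theorem.

\subsection{The reciprocal index}
\label{app:index}

\begin{lemma}[Index approximation]
\label{lem:index}
Almost surely, for every $h$,
\[
I_h(t)=\left\{\frac{x_h(t)}{w_h}\right\}^2+o(1)
\qquad\text{as }t\to\infty.
\]
\end{lemma}

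\begin{proof}
Put $a_h(n)=(n+1)/\{N_h^2B_h(n)\}$, which is finite because $B_h(n)>0$. By \eqref{eq:draw} and \eqref{eq:index},
\begin{equation}
I_h(t)=\frac{Z_h(t)}{t}\cdot x_h(t)\,a_h(n_h(t)).
\label{eq:factor}
\end{equation}

\emph{The posterior noise.} For every real $\nu>0$, the $\chi^2_\nu$ law has mean $\nu$ and fourth central moment $12\nu(\nu+4)$. Since $\nu_h(t)\le\nu_0+t$, conditioning each term on $\mathcal F_t$ gives
\[
\E\sum_{t\ge t_0}\left\{\frac{Z_h(t)-\nu_h(t)}{t}\right\}^4
\le\sum_{t\ge t_0}\frac{12(\nu_0+t)(\nu_0+t+4)}{t^4}<\infty.
\]
The random series is thus almost surely finite, so its terms tend to zero. As $\nu_h(t)-n_h(t)$ is constant, almost surely
\begin{equation}
Z_h(t)/t=x_h(t)+o(1).
\label{eq:noise}
\end{equation}

\emph{The data.} The strong law for $(Y_{hi})_i$ and $(Y_{hi}^2)_i$ gives $B_h(n)/n\to\sigma_h^2$, and hence $a_h(n)\to w_h^{-2}$, almost surely as $n\to\infty$. On this event,
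\begin{equation}
x_h(t)\,a_h(n_h(t))=x_h(t)/w_h^2+o(1).
\label{eq:data}
\end{equation}
Indeed, if $n_h(t)\to\infty$, then $a_h(n_h(t))\to w_h^{-2}$ and $x_h(t)\le1$. Otherwise $n_h(t)$ is eventually constant, so $a_h(n_h(t))$ is eventually constant and $x_h(t)\to0$.

Substitute \eqref{eq:noise} and \eqref{eq:data} into \eqref{eq:factor} and use $0\le x_h(t)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{app:main}

\begin{proof}
Fix a sample path on which Lemma~\ref{lem:index} holds, a stratum $h$, and $\varepsilon>0$. Since $\sum_g x_g(t)=1=\sum_g p_g$, at each time some stratum $g$ has $x_g(t)\le p_g$, that is, $x_g(t)/w_g\le1/W$. There are finitely many strata, so the lemma gives
\[
\min_g I_g(t)\le\frac1{W^2}+o(1).
\]
At times when $x_h(t)>p_h+\varepsilon$, it also gives
\[
I_h(t)\ge\left(\frac1W+\frac{\varepsilon}{w_h}\right)^2+o(1).
\]
The rule selects a minimizer of $I_g(t)$. Hence there is $T\ge t_0$ such that, at times $t\ge T$, stratum $h$ is selected only if $n_h(t)\le(p_h+\varepsilon)t$. It follows by induction that
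\[
n_h(t)\le T+(p_h+\varepsilon)t\qquad(t\ge T):
\]
this holds at $t=T$, and at each later step either $n_h(t+1)=n_h(t)$ or $n_h(t+1)\le1+(p_h+\varepsilon)t$.

As $\varepsilon$ was arbitrary, $\limsup_t x_h(t)\le p_h$ for every $h$. Consequently
\[
\liminf_t x_h(t)\ge1-\sum_{g\ne h}\limsup_t x_g(t)\ge1-\sum_{g\ne h}p_g=p_h.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficiency}}

\begin{proof}
If $\mathbf m$ has positive entries with sum $t$, then $W^2\le tV(\mathbf m)$ by the Cauchy--Schwarz inequality. The vector $\mathbf n(t)$ is among those over which $V^\star(t)$ is the minimum. Thus, by Theorem~\ref{thm:consistency},
\[
W^2\le tV^\star(t)\le tV(\mathbf n(t))=\sum_h\frac{w_h^2}{x_h(t)}\toas\sum_h\frac{w_h^2}{p_h}=W^2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:clt}}

We use Kolmogorov's inequality \citep[Section~2.5]{Durrett2019}: if $\xi_1,\dots,\xi_m$ are independent with mean zero and variance $\sigma^2$, then $\Prob(\max_{j\le m}|\xi_1+\dots+\xi_j|>\lambda)\le m\sigma^2/\lambda^2$ for all $\lambda>0$.

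\begin{proof}
Theorem~\ref{thm:consistency} gives $n_h(t)\to\infty$ almost surely, so $\wh\mu_t\toas\mu$ by the strong law in each stratum.

Let $S_h(n)=\sum_{i\le n}(Y_{hi}-\mu_h)$ and $k_h(t)=\lfloor p_ht\rfloor$, and fix $\varepsilon,\delta>0$. Apply Kolmogorov's inequality to at most $\delta t$ terms read forwards from index $k_h(t)+1$, and to at most $\delta t$ terms read backwards from index $k_h(t)$. This yields
\[
\Prob\bigl(|S_h(n_h(t))-S_h(k_h(t))|>\varepsilon\sqrt t\,\bigr)
\le\Prob\bigl(|n_h(t)-k_h(t)|>\delta t\bigr)+\frac{2\delta\sigma_h^2}{\varepsilon^2}.
\]
Letting $t\to\infty$ and then $\delta\to0$ shows that $\{S_h(n_h(t))-S_h(k_h(t))\}/\sqrt t\to0$ in probability.

The variables $S_h(k_h(t))/\sqrt t$ are independent across strata, and they converge in law to $\mathcal N(0,p_h\sigma_h^2)$ by the iid central limit theorem. Finally,
\[
\sqrt t\,(\wh\mu_t-\mu)=\frac1N\sum_h\frac{N_h}{x_h(t)}\,\frac{S_h(n_h(t))}{\sqrt t}.
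\]
Since $x_h(t)\toas p_h>0$, Slutsky's theorem gives a centered normal limit with variance $N^{-2}\sum_h w_h^2/p_h=W^2/N^2$.
\end{proof}

\end{document}
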